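\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Unif}{\mathrm{Unif}(0,1)}

\title{A Kac-Rice Test for the Rank of a Noisy Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an explicit p-value for the hypothesis that a matrix observed in
Gaussian noise has rank at most $r$. It extends the Kac-Rice test of
\citet{TLT} from the first knot of the nuclear norm path to every knot. The
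p-value is valid in finite samples, for all dimensions and all signals. When
the $r$ signal components stand clear of the noise it is also asymptotically
exact, even if $r$ is a fixed fraction of the dimension. The direct
continuation of the Kac-Rice test, in contrast, exceeds its nominal level at
every nonzero signal, and its size can tend to one. In testing for full rank,
our test detects a singular value at the optimal order $n^{1/4}$, where the
classical test needs order $n^{1/2}$. The proof rests on a dimension-free
inequality for the signal carried by the trailing singular vectors.
\end{abstract}

\noindent{\it Keywords:} conditional inference, principal components, nuclear
norm, noncentral Wishart distribution.

\section{Introduction}
\label{sec:intro}

Suppose that we observe
\begin{equation}
\label{eq:model}
Y=B+Z\in\R^{n\times p},\qquad Z_{ij}\ \text{i.i.d.}\ N(0,1),\qquad n\ge p,
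\end{equation}
and wish to test whether $\rank(B)\le r$. Let $d_1>\dots>d_p$ be the singular
values of $Y$, and put $d_0=\infty$, $d_{p+1}=0$. A positive integrable
function $f$ on $(d_{r+2},d_r)$ defines a candidate p-value
\begin{equation}
\label{eq:S}
\Ss[f]=\int_{d_{r+1}}^{d_r}f(z)\,dz\Big/\int_{d_{r+2}}^{d_r}f(z)\,dz .
\end{equation}
The natural choices belong to the family
\begin{equation}
\label{eq:fgamma}
f_\gamma(z)=e^{-z^2/2}\,z^{n-p}\prod_{i\le r}(d_i^2-z^2)^{\gamma}
\prod_{j\ge r+2}(z^2-d_j^2).
\end{equation}

For $r=0$ the exponent $\gamma$ plays no role, and \eqref{eq:S} is the
Kac-Rice test of \citet{TLT} for principal components. It is exactly uniform
when $B=0$. Those authors left later knots of the path as an open problem.
\citet{CTT} continued the construction to $r\ge1$ and obtained $\Ss[f_1]$. That
pivot assigns the value zero to $U_{r+1}^TBV_{r+1}$, the signal along the next
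pair of sample singular vectors. The rank hypothesis does not make this
quantity vanish: the first $r$ pairs are estimated with error, and some signal
leaks past them.

We show that the leakage can be bounded from the data, without knowledge of $B$,
and that the bound is essentially attained when the signal is strong.
Accounting for it changes the exponent from $\gamma=1$ to $\gamma=1/2$ and adds
a lower order correction. The exponent $1/2$ is familiar from the
fixed-dimension, large-signal expansions of \citet{James} and
\citet{Muirhead}. What is new here is a finite-sample theorem behind those
expansions, uniform in the dimensions, the rank and the signal.

\subsection{Example: testing for full rank}
\label{sec:example}

Take $r=p-1$. The classical test \citep{Anderson51,Schott} rejects when $d_p^2$
exceeds the upper $\alpha$ quantile of $\chi^2_{n-p+1}$. It is always valid.
The following comparison includes our p-value $\Ss$, defined in
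\eqref{eq:pivot} below.

\begin{proposition}
\label{prop:example}
Let $n=2p\to\infty$ and $r=p-1$. Suppose that the largest $p-1$ singular values
of $B$ lie in $[5\sqrt n,6\sqrt n]$ and the smallest is $b\le5\sqrt n$.
\begin{enumerate}
\item[(i)] If $b=0$, so that the null hypothesis is true, then $\Ss[f_1]\to0$
in probability.
\item[(ii)] For an absolute constant $c>0$, the power of the classical test
tends to zero whenever $b\le c\sqrt n$.
\item[(iii)] If $b=0$, then $\Pp(\Ss\le\alpha)\le\alpha$. If
$b/n^{1/4}\to\infty$, then $\Ss\to0$ in probability.
\item[(iv)] If $b/n^{1/4}\to0$, then every level $\alpha$ test has worst-case
power at most $\alpha+o(1)$.
\end{enumerate}
\end{proposition}

Section \ref{sec:general} states the main result, Theorem \ref{thm:main}.
Section \ref{sec:character} proves the inequality on which it rests. Section
\ref{sec:conditional} deduces validity and exactness, and Section
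\ref{sec:power} treats power. Section \ref{sec:practical} covers computation
and proves Proposition \ref{prop:example}. Limitations and related work are
discussed in Section \ref{sec:discussion}.

\section{Later knots of the nuclear norm path}
\label{sec:general}

\subsection{A null hypothesis}

The minimizer of $\frac12\|Y-M\|_F^2+\lambda\|M\|_*$ over $M$ soft-thresholds
the singular values of $Y$. Its rank goes from $r$ to $r+1$ at the knot
$\lambda=d_{r+1}$. To ask whether the new component is needed is to test
\begin{equation}
\label{eq:null}
H_r:\ \rank(B)\le r .
\end{equation}
From now on $1\le r<p$. Unlike the global null, $H_r$ is composite: the law of
$d=(d_1,\dots,d_p)$ depends on $r$ unknown singular values.

\subsection{Statement of main result and outline of the proof}

For $0\le z<d_r$, define
\begin{equation}
\label{eq:rho}
\rho(z)=\bigg(\sum_{i\le r}\frac1{(d_i-z)^2}+\frac1{(d_i+z)^2}\bigg)^{1/2},
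\qquad
g(z)=\exp\bigg(\kappa\int_0^z\rho\bigg),\qquad\kappa=1.41 .
\end{equation}
Write $f=f_{1/2}$. Our p-value is
\begin{equation}
\label{eq:pivot}
\Ss=\Ss[fg].
\end{equation}

In asymptotic statements $n,p,r$ and $B$ may all vary. We call a sequence of
problems satisfying $H_r$ \emph{separated} if there are numbers $a\to\infty$
with $r=O(a^2)$ and
\begin{equation}
\label{eq:sep}
\Pp\big(d_r\ge\sqrt n+\sqrt{p-r}+2a\big)\to1 .
\end{equation}

\begin{theorem}[Main result: Kac-Rice test of rank]
\label{thm:main}
Consider the model \eqref{eq:model}.
\begin{enumerate}
\item[(a)] \emph{Validity.} For all $n,p,r$, every $B$ of rank at most $r$, and
every $\alpha\in(0,1)$,
\[
\Pp\big(\Ss\le\alpha\ \big|\ d_j,\ j\ne r+1\big)\le\alpha .
\]
\item[(b)] \emph{Exactness.} Take a separated sequence. Suppose either that
$r=o(a^2)$, or that $p-r\to\infty$ and $\log n=o(a^2)$. Then the law of $\Ss$
converges to $\Unif$ in total variation.
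\item[(c)] \emph{Power.} Let $Y_0=B_0+Z$ be a separated sequence, and let
$Y=Y_0+B_1$ with $B_1$ of rank one. If $d_{r+1}(Y)-d_{r+1}(Y_0)\to\infty$ in
probability, then the p-value $\Ss$ computed from $Y$ tends to zero in
probability.
\end{enumerate}
\end{theorem}

The density of $d$ is its null density times a likelihood ratio $L$, and
$\partial_j\log L$ is the conditional mean of the leaked signal $U_j^TBV_j$. We
use two representations of $L$. First, it is a Laplace transform, so it is
log-convex. Second, under $H_r$ and as a function of one trailing singular
value, it is a mixture of explicit algebraic functions. Apart from the factor
that turns $\gamma=1$ into $\gamma=1/2$, each of these grows no faster than a
single inverse square root, however large $r$ is. Such a mixture cannot grow
much on average, and log-convexity converts this into a pointwise bound on the
derivative.

\subsection{Discussion of assumptions}

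Part (a) assumes only Gaussian noise of known variance. The signal may be weak,
have repeated singular values, or have rank smaller than $r$.

Condition \eqref{eq:sep} asks that $d_r$ exceed the norm of an $n\times(p-r)$
noise matrix. Let $\sigma_i(B)$ be the singular values of $B$. Part (b) covers
each of the following settings.
\begin{itemize}
\item The dimensions are fixed and $\sigma_r(B)\to\infty$.
\item The rank is fixed, $n/p$ converges, and the ratios
$\sigma_i(B)/(np)^{1/4}$, $i\le r$, have finite limits greater than one. This
is the full supercritical range of the spiked model, in which $d_r$ exceeds
$\sqrt n+\sqrt p$ by a multiple of $\sqrt n$ \citep{BGN}.
\item The rank is arbitrary, $p-r\to\infty$ and $\sigma_r(B)\ge5\sqrt n$. Here
Weyl's inequality gives \eqref{eq:sep} with $a$ of order $\sqrt n$.
\end{itemize}

\subsection{Notation}

Write $Y=UDV^T$, with $U\in\R^{n\times p}$, $V\in\R^{p\times p}$ and
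$D=\diag(d)$, and attach an independent random sign to each pair $(U_j,V_j)$.
Under $H_r$, fix $W\in\R^{p\times r}$ with orthonormal columns such that
$B=BWW^T$, and let
\[
N=\|Z(I-WW^T)\|_\op=\|Y(I-WW^T)\|_\op .
\]
The minimax characterization of singular values and a standard Gaussian bound
\citep{DS} give
\begin{equation}
\label{eq:N}
d_{r+1}\le N,\qquad \Pp\big(N>\sqrt n+\sqrt{p-r}+a\big)\le e^{-a^2/2}.
\end{equation}
Put
\[
\omega(z)=\prod_{i\le r}(d_i^2-z^2)^{1/2},\qquad\text{so that}\quad
f_1=f\omega,\qquad(\log\omega)''=-\rho^2/2 .
\]
The function $\rho^2$ is even and convex, so $\rho$ increases on $[0,d_r)$.

We call a positive function $q$ on an interval \emph{strongly log-concave} if
$(\log q)''\le-1$. If $m$ is its mode, possibly an endpoint, then
\begin{equation}
\label{eq:slc}
(z-m)(\log q)'(z)\le-(z-m)^2,\qquad \int(z-m)^2q\le\int q .
\end{equation}
The second inequality follows from the first on integrating by parts. Every
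$f_\gamma$ with $\gamma\ge0$ is strongly log-concave. Finally, $C$ and $c$
denote positive constants that may change from line to line.

\section{Characterization of the likelihood ratio}
\label{sec:character}

When $B=0$, the variables $U,V,d$ are independent, $U$ and $V$ are Haar
distributed, and $d$ has density
\[
p_0(d)\propto\prod_je^{-d_j^2/2}d_j^{\,n-p}\prod_{i<j}(d_i^2-d_j^2).
\]
Write $\Ee_0$ for expectation over the Haar variables. For general $B$, the
density of $d$ is $p_0L$, where
\begin{equation}
\label{eq:L}
L(d)=e^{-\|B\|_F^2/2}\,\Ee_0\exp\Big(\sum_jd_j\,U_j^TBV_j\Big).
\end{equation}
This defines a smooth, positive, log-convex function on $\R^p$. It is symmetric
in its arguments and even in each of them. By Bayes' rule,
\begin{equation}
\label{eq:score}
\frac{L(d+he_j)}{L(d)}=\Ee\big(e^{hU_j^TBV_j}\,\big|\,d\big),\qquad
\partial_j\log L(d)=\Ee\big(U_j^TBV_j\,\big|\,d\big).
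\end{equation}

Given $d_1,\dots,d_r$, the density of $d_{r+1},\dots,d_p$ is proportional to
$JH$, where
\begin{equation}
\label{eq:JH}
J(d)=\prod_{j>r}e^{-d_j^2/2}d_j^{\,n-p}\omega(d_j)\prod_{r<i<j}(d_i^2-d_j^2),
\qquad H(d)=L(d)\prod_{j>r}\omega(d_j).
\end{equation}
Only $H$ involves $B$. The next lemma controls it from both sides.

\begin{lemma}
\label{lem:rep}
Assume $H_r$ and fix $j>r$. There is a random variable $A>0$, with
$A\ge d_r-N$, such that for $0\le h<d_r-d_j$,
\begin{equation}
\label{eq:up}
\Pp(A>h\mid d)\ \le\ \frac{H(d+he_j)}{H(d)}\ \le\
\Ee\Big((1-h/A)^{-1/2}\,1_{\{A>h\}}\ \Big|\ d\Big),
\end{equation}
and for $-d_j\le h<d_r-d_j$,
\begin{equation}
\label{eq:both}
\frac{H(d+he_j)}{H(d)}\ \ge\ \Ee\big((1-|h|/A)_+\ \big|\ d\big).
\end{equation}
\end{lemma}

The proof uses the following case of the Dixon--Anderson formula
\citep[Section 4.2]{Forrester}. Let $x_1>\dots>x_{r+1}$, and let $v$ be uniform
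on the unit sphere of $\R^{r+1}$. The eigenvalues of the compression of
$\diag(x)$ to $v^\perp$ have density
\begin{equation}
\label{eq:DA}
c_r\prod_{k<l}(\nu_k-\nu_l)\prod_{i=1}^{r+1}\prod_{k=1}^r|x_i-\nu_k|^{-1/2},
\qquad x_1>\nu_1>x_2>\dots>\nu_r>x_{r+1},
\end{equation}
where $c_r$ depends only on $r$.

\begin{proof}
\emph{Reduction to $r+1$ coordinates.} Let $Q=V^TW$. Then
$\langle B,Y\rangle=\langle BW,UDQ\rangle$. The Haar average of
$\exp\langle BW,UDQ\rangle$ over $U$ is unchanged when $DQ$ is multiplied on
the left by an orthogonal matrix, so it depends only on $Q^TD^2Q$. Hence
$(d,Q)$ has density $p_0(d)F(Q^TD^2Q)$ with respect to the product of Lebesgue
and Haar measure, for some $F>0$. Moreover, $L(d)=\Ee_0F(Q^TD^2Q)$ for all
$d\in\R^p$.

Let $E=\{1,\dots,r\}\cup\{j\}$, and let $Q_E$ consist of the rows of $Q$
indexed by $E$. It has rank $r$ almost surely. Take its polar decomposition
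$Q_E=OP$, where $O\in\R^{(r+1)\times r}$ has orthonormal columns. Then
\[
Q^TD^2Q=P\,(O^TD_E^2O)\,P+Q_{E^c}^TD_{E^c}^2Q_{E^c}.
\]
Let $\nu_1>\dots>\nu_r$ be the eigenvalues of $O^TD_E^2O$, and define
\[
A=\sqrt{\nu_r}-d_j .
\]

Under Haar measure, $O$ is uniform and independent of $(P,Q_{E^c})$. So $\nu$
has density \eqref{eq:DA} with $x=(d_1^2,\dots,d_r^2,d_j^2)$, and given $\nu$,
the matrix $O^TD_E^2O$ is a uniformly random conjugate of $\diag(\nu)$. The
average of $F(Q^TD^2Q)$ given $\nu$ therefore does not involve $d_j$. Fix all
coordinates of $d$ except $z=d_j\in[0,d_r)$. We conclude that
\begin{equation}
\label{eq:mixture}
H=\int R_\nu(z)^{-1/2}\,1_{\{z<\sqrt{\nu_r}\}}\,\tau(d\nu),\qquad
R_\nu(z)=\prod_{k\le r}\frac{\nu_k-z^2}{d_k^2-z^2},
\end{equation}
where $\tau$ is a measure on $\{d_1^2>\nu_1>\dots>d_r^2>\nu_r>0\}$ that does
not depend on $z$. After normalization, the measure being integrated in
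\eqref{eq:mixture} is the conditional law of $\nu$ given $d$ in the model
\eqref{eq:model}.

\emph{Interlacing.} On $[0,\sqrt{\nu_r})$ the function $R_\nu$ decreases,
because $\nu_k<d_k^2$. On the other hand,
\[
\frac{R_\nu(z)}{\sqrt{\nu_r}-z}=\frac{\sqrt{\nu_r}+z}{d_1^2-z^2}\,
\prod_{k<r}\frac{\nu_k-z^2}{d_{k+1}^2-z^2}
\]
increases, because $\nu_k>d_{k+1}^2$. So for $-d_j\le h<A$, the ratio
$R_\nu(d_j)/R_\nu(d_j+h)$ lies between $1$ and $(1-h/A)^{-1}$. By
\eqref{eq:mixture},
\[
\frac{H(d+he_j)}{H(d)}\ \ge\
\Ee\bigg(\Big(\frac{R_\nu(d_j)}{R_\nu(d_j+h)}\Big)^{1/2}1_{\{A>h\}}\ \bigg|\ d\bigg),
\]
with equality when $h\ge0$. This proves \eqref{eq:up}. It also proves
\eqref{eq:both}, since $(1+x)^{-1/2}\ge(1-x)_+$ for $x\ge0$.

\emph{The lower bound on $A$.} We may assume $d_r>N$. Let $v\in\R^E$ be a unit
vector with $O^Tv=0$. Then $\sum_{i\in E}v_iV_i$ is a unit vector orthogonal to
the columns of $W$, so
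\[
N^2\ge v^TD_E^2v\ge d_j^2+(d_r^2-d_j^2)(1-v_j^2).
\]
A unit vector $x\perp v$ has $x_j^2\le1-v_j^2$, and hence
\[
x^TD_E^2x\ge d_r^2-(d_r^2-d_j^2)(1-v_j^2)\ge d_r^2+d_j^2-N^2 .
\]
Thus $A\ge(d_j^2+d_r^2-N^2)^{1/2}-d_j$. The right side decreases in $d_j$, and
$d_j\le N$, so it is at least $d_r-N$.
\end{proof}

We can now bound the leaked signal.

\begin{theorem}[Signal in the trailing singular vectors]
\label{thm:leak}
If $\rank(B)\le r$ and $j>r$, then $\partial_j\log H(d)\le\kappa\rho(d_j)$.
Equivalently,
\begin{equation}
\label{eq:leak}
\Ee\big(U_j^TBV_j\,\big|\,d\big)\ \le\
\sum_{i\le r}\frac{d_j}{d_i^2-d_j^2}+\kappa\,\rho(d_j).
\end{equation}
\end{theorem}

\begin{proof}
The two forms are equivalent by \eqref{eq:score}. Put
$\varepsilon=\partial_j\log H(d)$ and $\rho=\rho(d_j)$. Let $w_1,\dots,w_{2r}$
be the numbers $1/(d_i-d_j)$ and $-1/(d_i+d_j)$, $i\le r$, so that
$\|w\|_2=\rho$. For $0<s<1$ let $h=s/\rho$, which is less than $d_r-d_j$. We
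have $\omega(d_j+h)/\omega(d_j)=\prod_l(1-hw_l)^{1/2}$, and $\log L$ lies above
its tangent. Therefore
\begin{align*}
\log\frac{H(d+he_j)}{H(d)}
&\ge\varepsilon h+\frac12\sum_l\big(\log(1-hw_l)+hw_l\big)\\
&\ge\varepsilon h-\frac12\sum_{k\ge2}\frac{s^k}k
\ =\ \lambda s+\frac12\log(1-s),
\qquad\lambda=\frac\varepsilon\rho+\frac12 .
\end{align*}
The second step uses $\sum_l|hw_l|^k\le s^k$ for $k\ge2$. Combining this with
\eqref{eq:up},
\[
e^{\lambda s}\sqrt{1-s}-1\ \le\
\Ee\bigg(\Big[\Big(1-\frac s{A\rho}\Big)^{-1/2}-1\Big]1_{\{s<A\rho\}}\ \bigg|\ d\bigg).
\]

Integrate over $(0,1)$ against the scale-invariant measure $ds/s$. Whatever the
law of $A$, the right side contributes at most
$\int_0^1((1-s)^{-1/2}-1)\,ds/s=\log4$. Since
$\int_0^1(\sqrt{1-s}-1)\,ds/s=\log4-2$, we obtain
\[
2\ \ge\ \int_0^1(e^{\lambda s}-1)\sqrt{1-s}\,\frac{ds}s
=\frac{2\lambda}3+\frac{2\lambda^2}{15}+\frac{8\lambda^3}{315}
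+\frac{4\lambda^4}{945}+\frac{32\lambda^5}{51975}+\cdots .
\]
The integral increases with $\lambda$, and all coefficients of the series are
positive. At $\lambda=1.91$ the five displayed terms already sum to more than
$2.008$. Hence $\lambda<1.91$, that is, $\varepsilon<1.41\rho$.
\end{proof}

\begin{remark}
If $d_j$ and the gaps $d_i-d_j$ are of order $\sqrt n$, the first term in
\eqref{eq:leak} has order $r/\sqrt n$ and the second only $\sqrt{r/n}$. The
second term cannot be dropped. For $n=p=2$, $r=1$ and $\sigma_1(B)=b$,
\eqref{eq:L} gives $L\propto I_0(b(d_1+d_2)/2)\,I_0(b(d_1-d_2)/2)$, with $I_k$
the modified Bessel functions. Fix $b(d_1-d_2)=4$ and let $d_2\to\infty$. Then
$\varepsilon/\rho\to3/2-2I_1(2)/I_0(2)>0.1$.
\end{remark}

\section{The conditional distribution and the pivot}
\label{sec:conditional}

Let $\pi$ be the conditional law of $d_{r+1}$ given the other singular values.
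By \eqref{eq:JH}, its density on $(d_{r+2},d_r)$ is proportional to $fH$. Let
$\pi_f$ and $\pi_{fg}$ be the laws with densities proportional to $f$ and $fg$,
and let $m$ be the mode of $f$. We first check that $\pi_{fg}$ exists and is
concentrated.

\begin{lemma}
\label{lem:tight}
Let $\beta=\kappa^2/2<1$. The function $\omega(z)g(z)(d_r-z)^\beta$ is
log-concave, and $\tilde f(z)=f(z)g(z)(d_r-z)^\beta$ is strongly log-concave.
In particular, $\omega g$ and $fg$ are integrable. If $\tilde m$ is the mode of
$\tilde f$, then for absolute constants $C,c$ and all $s>0$,
\[
\pi_{fg}\big(|z-\tilde m|>s\big)\le Cs^{-c}.
\]
\end{lemma}

\begin{proof}
Differentiating $\rho^2$ shows that $\rho'\le\rho/(d_r-z)$. So
\[
(\log\omega g)''\le-\frac{\rho^2}2+\frac{\kappa\rho}{d_r-z}
\le\frac{\beta}{(d_r-z)^2}.
\]
This proves the concavity claims, since $f/\omega=f_0$ is strongly log-concave.
A log-concave function on a bounded interval is bounded, which gives
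integrability.

Let $z$ have density proportional to $\tilde f$, and let $X=d_r-z$ have median
$\mu$. The survival function of $X$ is log-concave, so
$\Pp(X\le x\mu)\le1-2^{-x}\le x$ for $0\le x\le1$. Fix $q>1$ with $q\beta<1$.
Then $\Ee X^{-q\beta}\le C\mu^{-q\beta}$, while
$\Ee X^{-\beta}\ge\mu^{-\beta}/2$. By H\"older's inequality, for any Borel set
$G$,
\[
\pi_{fg}(G)=\frac{\Ee(X^{-\beta}1_{\{z\in G\}})}{\Ee X^{-\beta}}
\le C\,\Pp(z\in G)^{1-1/q}.
\]
Now apply \eqref{eq:slc} and Chebyshev's inequality.
\end{proof}

\subsection{Validity in finite samples}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
By Theorem \ref{thm:leak}, $d\pi/d\pi_{fg}\propto H/g$ is nonincreasing. So
$\pi$ is stochastically smaller than $\pi_{fg}$, and
$\Ss\ge\pi((d_{r+1},d_r))$. The right side is uniform given the other singular
values.
\end{proof}

One can also condition on less, and use any monotone statistic. Examples are
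the next singular value $d_{r+1}$ and the likelihood ratio statistic
$\sum_{j>r}d_j^2$.

\begin{theorem}[A dominating law for the trailing spectrum]
\label{thm:joint}
Given $d_1,\dots,d_r$, let $\Qq$ be the law on $\{d_r>d_{r+1}>\dots>d_p>0\}$
with density proportional to $J(d)\prod_{j>r}g(d_j)$. If $\rank(B)\le r$, then
for every bounded, coordinatewise nondecreasing function $\psi$,
\[
\Ee\big(\psi(d_{r+1},\dots,d_p)\ \big|\ d_1,\dots,d_r\big)\le\Qq(\psi).
\]
\end{theorem}

\begin{proof}
The density of $\Qq$ is a product of univariate functions and of the totally
positive kernels $(d_i^2-d_j^2)_+$, so it is $\mathrm{MTP}_2$. Under such a
law, nondecreasing functions are nonnegatively correlated; this is the FKG
inequality in the form given by \citet{KR}. The true conditional law has
$\Qq$-density proportional to $H/\prod_{j>r}g(d_j)$. By Theorem
\ref{thm:leak}, symmetry and continuity, this density is nonincreasing in each
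coordinate on $[0,d_r)^{p-r}$. Its $\Qq$-covariance with $\psi$ is therefore
nonpositive.
\end{proof}

For the exponent $\gamma=1$, the comparison always goes the wrong way.

\begin{proposition}
\label{prop:csv}
For every $B\ne0$ and every $\alpha\in(0,1)$, we have
$\Pp(\Ss[f_1]\le\alpha)>\alpha$.
\end{proposition}

\begin{proof}
The density of $\pi$ is proportional to $f_1L$. If $B\neq0$, then \eqref{eq:L}
is strictly convex and even in $d_{r+1}$, hence strictly increasing on
$(0,\infty)$. So $\pi$ puts mass greater than $\alpha$ above the upper $\alpha$
quantile of $f_1$.
\end{proof}

\subsection{The uncorrected pivot}

The lower bound in Lemma \ref{lem:rep} shows that $\gamma=1/2$ is right in
every dimension, with an error that depends only on the separation.

\begin{theorem}
\label{thm:tv}
There is an absolute constant $C$ such that, for all $n,p,r$, every $B$ of rank
at most $r$, and every $a\ge2$,
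\[
\TV\big(\Ss[f],\Unif\big)\le\Ee\,\TV(\pi,\pi_f)
\le\Pp\big(d_r<\sqrt n+\sqrt{p-r}+2a\big)+\frac Ca .
\]
Along a separated sequence, $d_{r+1}-m=O_P(1)$.
\end{theorem}

\begin{proof}
The first inequality holds because $\Ss[f]$ would be uniform if $d_{r+1}$ were
drawn from $\pi_f$. Write $t=d_{r+1}$, take $A$ from Lemma \ref{lem:rep} with
$j=r+1$, and identify laws with their densities.

If $t\ge m+1$, then $f(t-1)/f(t)\ge e^{t-m-1/2}$ by \eqref{eq:slc}. With
\eqref{eq:both}, this gives
\[
\frac{\pi(t-1)}{\pi(t)}\ge\frac12\,e^{t-m-1/2}\,\Pp(A\ge2\mid d).
\]
The left side has expectation at most one. The case $t\le m-1$ is handled in
the same way, by a shift of $+1$. Hence
\begin{equation}
\label{eq:expmoment}
\Ee\big(e^{|t-m|}1_{\{A\ge2\}}\big)\le C .
\end{equation}

Given the other singular values, draw $t'$ from $\pi_f$, independently of
$(t,A)$. We have
\[
1-\TV(\pi,\pi_f)=\int\min(\pi,\pi_f)
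\ge\iint\min\big\{\pi(z)\pi_f(z'),\,\pi_f(z)\pi(z')\big\}\,dz'\,dz .
\]
The right side is the conditional mean of $\min\{1,H(t')/H(t)\}$. So by
\eqref{eq:both}, \eqref{eq:expmoment} and \eqref{eq:slc},
\[
\Ee\,\TV(\pi,\pi_f)\le\Ee\min\Big\{1,\frac{|t'-t|}A\Big\}
\le\Pp(A<a)+\frac Ca .
\]
Now use $A\ge d_r-N$ and \eqref{eq:N}. The last claim follows from
\eqref{eq:expmoment}, since $\Pp(A\ge2)\to1$ along a separated sequence.
\end{proof}

\subsection{The corrected pivot}

When $r$ has the same order as $a^2$, the slope of $\log g$ need not tend to
zero. The correction is still negligible, because $\pi_f$ concentrates. This
follows from the next lemma, proved in Appendix \ref{app:crowd}.

\begin{lemma}
\label{lem:crowd}
Take a separated sequence with $p-r\to\infty$ and $\log n=o(a^2)$. For every
fixed $s>0$,
\[
\Lambda_s:=\sum_{j=r+2}^p(d_{r+1}+s-d_j)^{-2}\to\infty\quad\text{in probability}.
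\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By Theorem \ref{thm:tv}, it suffices to show that $\TV(\pi_f,\pi_{fg})\to0$ in
probability. With probability tending to one, $d_r-d_{r+1}\ge a$, and then
\begin{equation}
\label{eq:rhobound}
\rho(z)\le\sqrt{8r}/a=O(1)\qquad\text{for }0\le z\le d_{r+1}+a/2 .
\end{equation}
On this range $(\log\tilde f)'-(\log f)'=\kappa\rho-\beta/(d_r-z)$ is bounded.
Since $m=d_{r+1}+O_P(1)$, \eqref{eq:slc} gives $\tilde m=d_{r+1}+O_P(1)$ as
well.

By \eqref{eq:slc} and Lemma \ref{lem:tight}, the masses that $\pi_f$ and
$\pi_{fg}$ give to $\{|z-d_{r+1}|>s\}$ can be made small, with high
probability, by taking $s$ large and fixed. It remains to compare the two laws
conditioned on the window $\{|z-d_{r+1}|\le s\}$. There the ratio of their
densities is proportional to $g$, and $\log g$ has slope $O(\sqrt r/a)$ by
\eqref{eq:rhobound}.

If $r=o(a^2)$, this slope tends to zero and we are done. In the other case it
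is bounded. On the window, $(\log f)''\le-\Lambda_s$, so by rescaling
\eqref{eq:slc} the conditioned law $\pi_f$ has variance at most $1/\Lambda_s$.
This tends to zero by Lemma \ref{lem:crowd}. Thus $g$, divided by its mean,
tends to one in $L^1$ of that law.
\end{proof}

\section{Power}
\label{sec:power}

A new signal component could in principle move the reference distribution along
with the statistic. Interlacing shows that it does not.

\begin{proof}[Proof of Theorem \ref{thm:main}(c)]
Mark the quantities computed from $Y_0$ with a superscript $0$. Since $B_1$ has
rank one, $d_{i+1}\le d_i^0$ and $d^0_{i+1}\le d_i$ for all $i$. Fix $s\ge1$
and let $z=d^0_{r+1}+s$. Then $z>d_{r+2}$. With probability tending to one,
also $z\le d_{r+1}-1$ and $z\le d_r^0-a/2$. We work on this event.

By \eqref{eq:fgamma},
\[
(\log f)'(z)=-z+\frac{n-p}z-\sum_{i\le r}\frac z{d_i^2-z^2}
+\sum_{j=r+2}^p\frac{2z}{z^2-d_j^2}.
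\]
Drop the term $i=1$, and replace each remaining $d_k$ by the upper bound
$d_{k-1}^0$. Both steps increase the right side. For large $a$, therefore,
\[
(\log f)'(z)\le(\log f^0)'(z)+\frac{z}{(d_r^0)^2-z^2}
+\frac{2z}{z^2-(d^0_{r+1})^2}\le(\log f^0)'(z)+3 .
\]
Also $d_i\ge d_r^0$ for $i<r$, and $d_r\ge z+1$, so
$\rho(z)^2\le2+8r/a^2=O(1)$. When $z>m^0$, it follows from \eqref{eq:slc} that
\[
(\log\tilde f)'(z)\le(\log f)'(z)+\kappa\rho(z)\le C-(z-m^0),
\]
with $C$ independent of $s$.

By Theorem \ref{thm:tv}, $m^0=d^0_{r+1}+O_P(1)$. So for large fixed $s$, the
last display is negative with high probability. Hence
$\tilde m\le d_{r+1}^0+O_P(1)$, and $d_{r+1}-\tilde m\to\infty$ in probability.
Lemma \ref{lem:tight} now gives $\Ss\to0$.
\end{proof}

\section{Practicalities and examples}
\label{sec:practical}

Computing $\Ss$ takes one singular value decomposition and the one-dimensional
integrals in \eqref{eq:rho} and \eqref{eq:S}. There are no tuning parameters.
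To choose a rank, test $H_0,H_1,\dots$ in turn at level $\alpha$, and let
$\hat r$ be the first index not rejected, or $p$ if all are rejected. The event
$\hat r>\rank(B)$ requires rejecting $H_{\rank(B)}$. So
$\Pp(\rank(B)\ge\hat r)\ge1-\alpha$ for every $B$.

\subsection{Example: testing for full rank (revisited)}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Write $B=B_0+b\,uv^T$, where $u,v$ are the last singular vectors of $B$, and
let $Y_0=B_0+Z$. We work on the event $\|Z\|_\op\le2\sqrt n$, whose probability
tends to one. The top $r$ singular values of $Y_0$ then lie in
$[3\sqrt n,8\sqrt n]$, so $Y_0$ is separated with $a=\sqrt n/2$.

(i) Here $Y=Y_0$. The mode of $f$ solves
\[
m^2\Big(1+\sum_{i\le r}\frac1{d_i^2-m^2}\Big)=p .
\]
Thus $m^2\le p$, and for large $p$ the sum lies in $[1/200,1/16]$. Hence
$\sqrt{p/2}\le m\le(1-c)\sqrt p$. By Theorem \ref{thm:tv}, $d_p=m+O_P(1)$.

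Now $(\log f_1)'(m)=(\log\omega)'(m)\le-c\sqrt n$, while
$-(\log f_1)''=1+p/z^2+\rho^2$ is bounded on $[m/2,m]$. So the mode of $f_1$ is
at most $m-c\sqrt n$. By \eqref{eq:slc} and Chebyshev's inequality,
$\Ss[f_1]\to0$.

(ii) By the above, $d_p(Y)\le d_p(Y_0)+b\le(1-c)\sqrt p+b+O_P(1)$. The
classical critical value for $d_p$ is $\sqrt p+O(1)$.

(iii) The first claim is Theorem \ref{thm:main}(a). For the second, rotate so
that $u=e_n$. Then $Y$ and $Y_0$ share their first $n-1$ rows, which we call
$Y'$. Their last rows are $\zeta=\xi+bv$ and $\xi$, where $\xi\sim N(0,I_p)$ is
independent of $Y'$. With probability tending to one,
$\|\zeta\|_2\le6\sqrt n$.

Let $t\le2\sqrt n$ be the least singular value of $Y'$, with right singular
vector $y$. The other singular values of $Y'$ are at least $3\sqrt n$. Since
$\|B_0y\|_2\le4\sqrt n$, we have $|v^Ty|\ge3/5$. For a unit vector $x$, put
$\delta=1-(x^Ty)^2$. Then
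\[
\|Yx\|_2^2\ge t^2+5n\delta+(\zeta^Tx)^2,\qquad
(\zeta^Ty)^2\le2(\zeta^Tx)^2+3\|\zeta\|_2^2\,\delta .
\]
It follows that $d_p(Y)^2\ge t^2+(\zeta^Ty)^2/22$. On the other hand,
$d_p(Y_0)^2\le t^2+(\xi^Ty)^2$, and $\xi^Ty=O_P(1)$. So
$d_p(Y)^2-d_p(Y_0)^2\ge cb^2$ with probability tending to one. Both singular
values are $O(\sqrt n)$, so their difference is at least
$cb^2/\sqrt n\to\infty$. Apply Theorem \ref{thm:main}(c).

(iv) Fix $B_0$ and $v$. Draw $u$ uniformly from the unit sphere of the
$(p+1)$-dimensional space orthogonal to the columns of $B_0$. With $u'$ an
independent copy, the likelihood ratio against $B_0$ has second moment
$\Ee\exp(b^2u^Tu')\le\exp(b^4/(2p+2))\to1$.
\end{proof}

\subsection{Spiked covariance and reduced rank regression}

Suppose that the rows of $Y$ are i.i.d.\ $N(0,I+\Gamma)$, with $\Gamma$
positive semidefinite of rank at most $r$. Then $Y$ has the form
\eqref{eq:model}, after transposing if necessary, with a random $B$ of rank at
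most $r$ that is independent of $Z$. Conditioning on $B$ shows that $\Ss$ is a
valid p-value for the number of spikes, for all $n$ and $p$.

In the regression model $Y=XB+Z$, with $X$ of full column rank, the matrix
$(X^TX)^{-1/2}X^TY$ has independent unit-variance Gaussian entries. Its mean
has the same rank as $B$, so Theorem \ref{thm:main} applies to it directly.

\section{Discussion}
\label{sec:discussion}

We have shown that the Kac-Rice test extends to the composite hypothesis
$\rank(B)\le r$, once the signal left in the trailing singular vectors is
accounted for. The unknown signal never has to be estimated, because
\eqref{eq:leak} bounds its effect in terms of the observed spectrum.

\subsection{Limitations}

As in \citet{TLT}, the noise is Gaussian with known variance. The proof uses
rotation invariance, so it does not cover matrix completion. The best constant
in Theorem \ref{thm:leak} lies between $0.1$ and $1.41$, and we have not
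determined it. In particular, we do not claim that our test dominates the
classical one in every finite sample.

When $p-r$ is bounded and $r$ has the order of $a^2$, as in Section
\ref{sec:example}, we prove exactness only for the uncorrected pivot. Our power
result concerns one additional component. Against several nearly equal
components, conditioning on $d_{r+2}$ costs power. Theorem \ref{thm:joint}
gives valid tests that avoid this conditioning, but we have not analyzed their
power.

\subsection{Related work on tests of rank}

The likelihood ratio test of rank is due to \citet{Anderson51}. It can be
calibrated in finite samples by interlacing, which bounds the trailing singular
values by those of an $(n-r)\times(p-r)$ noise matrix \citep{Schott}; see also
\citet{Johnstone}. That calibration ignores $d_1,\dots,d_r$, and Proposition
\ref{prop:example} shows the cost. Tests based on ratios of spectral gaps
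\citep{Onatski,DingYang} allow more general noise, with asymptotic guarantees
for bounded rank. We know of no earlier test that is valid in finite samples
and also asymptotically exact when $r$ is proportional to $p$.

Conditioning on the leading roots, and the density $J$ in \eqref{eq:JH}, come
from the asymptotic theory of \citet{Lawley} and \citet{James}, surveyed by
\citet{Muirhead}. The closest finite-sample work is that of \citet{GKM} on
instrumental variables, where $r=p-1$. They use the exponent $1/2$ with a
single conditioning root, and establish the size of their tabulated test with
the help of numerical computation.

The Kac-Rice line of work has otherwise concerned global or data-dependent
hypotheses. \citet{ADM} study the power of the first-knot test for the lasso,
and \citet{ADD} treat a spiked tensor. The pivots of \citet{CTT} are exact for
the data-dependent parameters $U_j^TBV_j$, and Proposition \ref{prop:csv} does
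not contradict this. It concerns only their use as tests of \eqref{eq:null}.

\appendix
\section{Proof of Lemma \ref{lem:crowd}}
\label{app:crowd}

We show that $d_{r+1}-d_{r+k}$ is at most of order $\sqrt k$. The argument is a
contraction estimate of a kind familiar for log-gases. Fix an integer $\ell$;
eventually $\ell\le p-r$. Write $\varepsilon_j=\partial_j\log H(d)$.

\subsection{A two-sided bound on the score}

Let $r<j\le r+\ell$ and $h=n^{-2}$. The variable
$M=U_j^TBV_j=d_j-U_j^TZV_j$ satisfies $|M|\le2\|Z\|_\op$, so
$\Ee(M^2e^{h|M|})=O(n)$. Using \eqref{eq:score}, the inequality
$e^x\le1+x+x^2e^{|x|}$ and the concavity of $\log\omega$, we get
\[
\log\frac{H(d+he_j)}{H(d)}\le h\varepsilon_j+O_P(h^2n).
\]
By \eqref{eq:up}, the left side is at least $\log\Pp(A>h\mid d)$.

Now $d_r-N$ is a $2$-Lipschitz function of $Z$ whose median is eventually at
least $a$. By Gaussian concentration, and since $\log n=o(a^2)$,
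\[
\Pp(A\le h)\le\Pp(d_r-N\le1)\le e^{-(a-1)^2/8}=o(h).
\]
So $\varepsilon_j\ge-o_P(1)$. Theorem \ref{thm:leak} and \eqref{eq:rhobound}
bound $\varepsilon_j$ from above. There is thus a constant $C_0\ge2$,
independent of $\ell$, such that the event
\[
G=\Big\{\rho(d_{r+1})\le C_0,\ \max_{r<j\le r+\ell}|\varepsilon_j|\le C_0\Big\}
\]
has probability tending to one.

\subsection{Contraction of the leading block}

Put $x_i=d_{r+i}$. For $k\le\ell$, let $\bar x_k$ be the mean of
$x_1,\dots,x_k$, and let $\Delta_k=\sum_{i\le k}(x_i-\bar x_k)^2$. Set
$\theta=C_0^{-2}\le1/4$. Let $T$ replace $x_i$ by $x_i-\theta(x_i-\bar x_k)$
for $i\le k$, leaving the other coordinates of $d$ alone. This linear map
preserves the ordering of the coordinates and has determinant
$(1-\theta)^{k-1}$.

As a function of $x=(x_1,\dots,x_k)$,
\[
J=e^{-\|x\|_2^2/2}\,\Psi(x)\prod_{i<l\le k}(x_i-x_l),
\]
where $\Psi$ is symmetric and log-concave on $(d_{r+k+1},d_r)^k$. The image of
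$x$ is a convex combination of permutations of $x$, so $\Psi$ does not decrease
under $T$. Hence
\[
\frac{J(Td)}{J(d)}\ge(1-\theta)^{k(k-1)/2}
\exp\big(\theta(1-\theta/2)\Delta_k\big).
\]
On $G$, the joint convexity of $\log L$ and the bound
$(\log\omega)''\ge-C_0^2/2$ on $[0,d_{r+1}]$ give
\[
\log\frac{H(Td)}{H(d)}\ge-C_0\theta\sqrt{k\Delta_k}
-\frac{C_0^2\theta^2}4\Delta_k\ge-k-\frac\theta2\Delta_k .
\]
By a change of variables, $(1-\theta)^{k-1}(JH)(Td)/(JH)(d)$ has expectation at
most one. Combining these three facts,
\[
\Ee\big(e^{\theta\Delta_k/4}\,1_G\big)\le e^{2k^2}.
\]

Fix $\eta>0$. By Markov's inequality and a union bound, there is a $K$,
independent of $\ell$, such that $\Delta_k\le Kk^2$ for all $k\le\ell$ with
probability at least $1-\eta-o(1)$. On this event,
$k(\bar x_k-\bar x_{2k})^2\le\Delta_{2k}$ gives
$\bar x_k-\bar x_{2k}\le2\sqrt{Kk}$ for $k\le\ell/2$. Summing over powers of
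two, we find for each power of two $k\le\ell/2$ that
\[
x_1-x_k\le2(x_1-\bar x_{2k})\le14\sqrt{Kk}.
\]
For each such $k\ge2$, the indices $k/2<i\le k$ therefore contribute at least
$\frac12(s+14\sqrt K)^{-2}$ to $\Lambda_s$. The number of these blocks tends to
infinity with $\ell$. Since $\ell$ and $\eta$ were arbitrary, the lemma
follows. \qed

\begin{thebibliography}{99}

\bibitem[Anderson(1951)]{Anderson51}
Anderson, T.~W. (1951). Estimating linear restrictions on regression
coefficients for multivariate normal distributions. \emph{Ann. Math. Statist.}
22, 327--351.

\bibitem[Aza\"is et~al.(2026)]{ADD}
Aza\"is, J.-M., Dalmao, F. and De~Castro, Y. (2026). The $t$-spacing test for a
spiked tensor. arXiv:2611.37188.

\bibitem[Aza\"is et~al.(2018)]{ADM}
Aza\"is, J.-M., De~Castro, Y. and Mourareau, S. (2018). Power of the spacing
test for least-angle regression. \emph{Bernoulli} 24, 465--492.

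\bibitem[Benaych-Georges and Nadakuditi(2012)]{BGN}
Benaych-Georges, F. and Nadakuditi, R.~R. (2012). The singular values and
vectors of low rank perturbations of large rectangular random matrices.
\emph{J. Multivariate Anal.} 111, 120--135.

\bibitem[Choi et~al.(2017)]{CTT}
Choi, Y., Taylor, J. and Tibshirani, R. (2017). Selecting the number of
principal components: estimation of the true rank of a noisy matrix.
\emph{Ann. Statist.} 45, 2590--2617.

\bibitem[Davidson and Szarek(2001)]{DS}
Davidson, K.~R. and Szarek, S.~J. (2001). Local operator theory, random
matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces,
Vol.~I}, 317--366. North-Holland.

\bibitem[Ding and Yang(2022)]{DingYang}
Ding, X. and Yang, F. (2022). Tracy-Widom distribution for heterogeneous Gram
matrices with applications in signal detection. \emph{IEEE Trans. Inform.
Theory} 68, 6682--6715.

\bibitem[Forrester(2010)]{Forrester}
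Forrester, P.~J. (2010). \emph{Log-Gases and Random Matrices}. Princeton
University Press.

\bibitem[Guggenberger et~al.(2019)]{GKM}
Guggenberger, P., Kleibergen, F. and Mavroeidis, S. (2019). A more powerful
subvector Anderson Rubin test in linear instrumental variables regression.
\emph{Quant. Econ.} 10, 487--526.

\bibitem[James(1969)]{James}
James, A.~T. (1969). Tests of equality of latent roots of the covariance
matrix. In \emph{Multivariate Analysis II}, 205--218. Academic Press.

\bibitem[Johnstone(2001)]{Johnstone}
Johnstone, I.~M. (2001). On the distribution of the largest eigenvalue in
principal components analysis. \emph{Ann. Statist.} 29, 295--327.

\bibitem[Karlin and Rinott(1980)]{KR}
Karlin, S. and Rinott, Y. (1980). Classes of orderings of measures and related
correlation inequalities. I. \emph{J. Multivariate Anal.} 10, 467--498.

\bibitem[Lawley(1956)]{Lawley}
Lawley, D.~N. (1956). Tests of significance for the latent roots of covariance
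and correlation matrices. \emph{Biometrika} 43, 128--136.

\bibitem[Muirhead(1978)]{Muirhead}
Muirhead, R.~J. (1978). Latent roots and matrix variates: a review of some
asymptotic results. \emph{Ann. Statist.} 6, 5--33.

\bibitem[Onatski(2009)]{Onatski}
Onatski, A. (2009). Testing hypotheses about the number of factors in large
factor models. \emph{Econometrica} 77, 1447--1479.

\bibitem[Schott(1984)]{Schott}
Schott, J.~R. (1984). Optimal bounds for the distributions of some test
criteria for tests of dimensionality. \emph{Biometrika} 71, 561--567.

\bibitem[Taylor et~al.(2016)]{TLT}
Taylor, J., Loftus, J. and Tibshirani, R.~J. (2016). Inference in adaptive
regression via the Kac-Rice formula. \emph{Ann. Statist.} 44, 743--770.
arXiv:1308.3020.

\end{thebibliography}

\end{document}
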